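# Limits of Conversation Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Collina, Goel, Gupta and Roth showed that two parties who exchange utility maximizing actions agree quickly if each is calibrated conditional on the other's last message. They asked how widely such conditions can stand in for Bayesian rationality. Bayesians are known to agree under any decision rule that obeys the sure-thing principle. We show that in this generality conversation calibration is exponentially weaker than Bayesian rationality, and that no better way of bucketing the conversation closes the gap.

Our main example has the parties recommend whichever of $n$ treatments is likely to beat each of the others. Bayesians agree in $O(n^2)$ expected rounds. For *every* way of sorting conversation histories into $2^{o(n)}$ buckets, parties that are perfectly calibrated in every bucket can disagree by a constant margin for $2^{\Omega(n)}$ rounds.

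For conversation calibration itself, we determine the exponent of every finite rule. The worst-case time to $\epsilon$-agreement is $\Theta(\epsilon^{-h})$, where $h$ is the number of lexicographically ordered utilities needed to express the rule. Bayesians always take $O(1/\epsilon)$ rounds. For a decision list with $d$ tests, the gap is $(\Theta(1/\epsilon))^d$ against $O(d/\epsilon)$. Finally, we show that polynomially many *overlapping* conditioning events restore the Bayesian bound and can be enforced efficiently.

## 1 Introduction

Suppose that a doctor and a predictive model are settling on a treatment. They take turns making recommendations until one of them finds the other's acceptable. Collina, Goel, Gupta and Roth [CGGR25] proved that such a conversation is short under a mild assumption: each party's forecasts should be unbiased given its own recommendation and the one it has just heard. Bayesians satisfy this condition, and an efficient algorithm can enforce it with no prior at all.

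Their theorem assumes that recommendations maximize a common expected utility. A doctor may well decide in other ways:

1. She may choose the treatment that is more likely than not to outperform each alternative.
2. She may follow a triage guideline: treat the first condition if it is probable, otherwise the second if that is probable, and so on.

Both rules obey the *sure-thing principle*: if a decision is right at each of two forecasts, it is right at their mixtures. Cave [Cav83] and Bacharach [Bac85] showed that Bayesian agreement needs nothing more. In this paper we ask whether calibration recovers this form of the agreement theorem too. It does not, and we measure by how much it fails.

### 1.1 Our Model and Results

A decision rule divides the space of forecasts into convex cells, one for each action. For each pair of actions, an affine *comparison* measures how much better one is than the other. The parties alternate in announcing the action for their current forecast. They reach $\epsilon$-agreement when the speaker's action beats the previous one by at most $\epsilon$. If the comparisons are differences of utilities, this is the action feedback setting of [CGGR25] (see Remark 2.3).

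**Majority recommendations.** The first rule above is the *majority rule*. With three treatments, perfectly conversation calibrated parties can already disagree forever. A natural response is to condition on more than the last message. We therefore allow an arbitrary *bucketing* of the entire history, which may change from round to round and need not be efficiently computable.

**Theorem (Informal, see Theorem 3.1).** *For the majority rule with $n$ treatments and any bucketing with $2^{o(n)}$ buckets, there are perfectly calibrated parties that disagree by a constant margin for $2^{\Omega(n)}$ rounds, on all but a $2^{-\Omega(n)}$ fraction of days.*

**The rate for every rule.** The *depth* of a rule is the least number of expected utilities that it maximizes lexicographically. The rules of [CGGR25] are those of depth one.

**Theorem (Informal, see Theorems 4.2 and 4.3).** *For a rule of depth $h$, with the comparisons given by its utilities, the worst-case expected length of a calibrated conversation is $\Theta(\epsilon^{-h})$. For a rule of infinite depth the conversation may never end. For triage among $d$ conditions, the worst case lies between $(16\epsilon)^{-d}$ and $2+(4/\epsilon)^d$.*

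This also limits what can be proved about utility maximizers. If $\epsilon$ is measured relative to the stakes between the two actions in dispute, calibrated parties can need exponentially many rounds, while Bayesians need polynomially many (Corollary 4.4).

**Recovering the Bayesian bound.** Finally, we give a tractable condition that does suffice. For each comparison, a party should be unbiased on the days when it reverses the most recent verdict on that comparison.

**Theorem (Informal, see Theorems 5.2 and 5.5).** *If a rule has $M$ distinct comparisons, this condition gives agreement in $O(M/\epsilon)$ expected rounds. Bayesians satisfy it, and it can be enforced online with $4M$ overlapping events per round.*

For the majority rule, then, $O(n^2)$ overlapping events achieve what $2^{o(n)}$ buckets cannot.

### 1.2 Related Work

**Agreement.** The subject begins with Aumann [Aum76], and Aaronson [Aar05] gave convergence rates that do not depend on the prior. Cave and Bacharach treated general decision rules. Parikh and Krasucki [PK90] showed that the sure-thing principle is insufficient when three or more Bayesians talk privately, and Ménager [Mén06] obtained consensus in that model for expected utility maximizers. Our failures involve two parties speaking in public. Bedaywi et al. [BEHR26] show that *lasting* agreement on an action can be slow even for Bayesians, whereas we study the first agreement.

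**Calibration.** The closest work is [CGGR25]. Conditioning on the previous message is also central to later work on information aggregation [CGG+25] and on language model agents [SHG+26]. We know of no earlier lower bound against arbitrary bucketings of a conversation. Our positive result uses the algorithm of Noarov et al. [NRRX23], as [CGGR25] does. Its analysis adapts Doob's upcrossing argument. Di Tillio, Lehrer and Samet [DLS22] likewise study Bayesian dialogues through bounds on their fluctuations.

**Geometry of decision rules.** Lambert and Shoham [LS09] identified the finite rules that maximize an expected score with power diagrams. That majority winners do not arise from a scoring rule is an observation going back to Condorcet. The recursive decomposition in Section 4 is essentially the *regularity tree* of Jaume and Rote [JR16], applied to cells that need not meet face to face. What we add is that its depth is a convergence exponent. Losing one factor of the error per level is reminiscent of Sturm's error bounds [Stu00], and our flows and their duals follow von Neumann's model of an expanding economy [vN45].

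## 2 Preliminaries

Labels and forecasts lie in a polytope $\mathcal Y\subseteq[0,1]^d$ with vertex set $\Omega$. Interiors are taken relative to the affine hull. Logarithms are natural.

### 2.1 Agreement Protocols

**Definition 2.1 (Decision Rule).** A decision rule consists of:

- a finite action set $\mathcal A$ with $|\mathcal A|\ge2$;
- polytopes $C_a\subseteq\mathcal Y$ for $a\in\mathcal A$, called *cells*, that have nonempty interiors and cover $\mathcal Y$;
- for each $a\ne b$, a nonzero affine *comparison* $\varphi_{ba}=-\varphi_{ab}:\mathcal Y\to[-1,1]$ that is nonnegative on $C_b$.

We set $\varphi_{aa}=0$.

Every finite tiling of $\mathcal Y$ by convex cells admits comparisons, by separating hyperplanes. For best responses to a utility $U$, one takes $\varphi_{ba}=U(b,\cdot)-U(a,\cdot)$. Note that $\varphi_{ba}$ is strictly positive on the interior of $C_b$.

**Definition 2.2 (Conversation).** Fix $\epsilon\in(0,1]$. A conversation is a random label $y\in\mathcal Y$ together with a random sequence of forecasts and actions $(p_k,a_k)_{k\le\ell}$, where $p_k\in C_{a_k}$. The model speaks in odd rounds and the human in even rounds. Round $k\ge2$ is an *objection* if
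$$\varphi_{a_ka_{k-1}}(p_k)>\epsilon .$$
The *length* $\ell\in\{2,3,\dots,\infty\}$ is the first round $k\ge2$ that is not an objection.

**Remark 2.3.** The agreement condition stated in [CGGR25] also asks that the previous speaker accept $a_k$ under its old forecast $p_{k-1}$. Their analysis counts only objections in our sense. Appendix A shows that their bound fails under the additional requirement, so we use the condition that their proof supports. Our lower bounds hold under either condition.

### 2.2 Calibration

**Definition 2.4 (Calibration Conditions).** A conversation is *DC-calibrated* [CGGR25] if, for all $k\ge2$ and $a,b\in\mathcal A$,
$$\mathbb E\big[\mathbf 1[\ell\ge k,\ a_{k-1}=a,\ a_k=b]\,(p_k-y)\big]=0 .$$
A *bucketing* $\sigma$ gives, for each $k$, a function $\sigma_k$ of the history $(p_1,a_1,\dots,p_{k-1},a_{k-1})$. A conversation is *$\sigma$-calibrated* if, for all $k\ge1$,
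$$\mathbb E[\,y\mid \ell\ge k,\ \sigma_k,\ a_{k-1},\ a_k,\ p_k\,]=p_k ,$$
with $a_{k-1}$ omitted when $k=1$. It is *fully calibrated* if this holds for constant $\sigma$.

Every $\sigma$-calibrated conversation is fully calibrated, and hence DC-calibrated.

A transcript of $T$ days becomes a conversation when we pick a day uniformly at random. Conversely, given a conversation, draw the days independently from its law and give each party its own forecasts as features. By Hoeffding's inequality, the total bias in any coordinate on any calibrated event is $O(\sqrt{T\log(1/\alpha)})$ with probability $1-\alpha$. Our lower bounds therefore apply in the repeated setting of [CGGR25], at the error rates used there, however large $T$ is.

Our constructions keep a conversation going on a shrinking event. The next lemma ends it elsewhere without losing calibration.

**Lemma 2.5.** *Let $L_1\supseteq L_2\supseteq\cdots$ be events, and suppose that $(p_k,a_k)$ is defined on $L_k$, with $p_k\in C_{a_k}$. Suppose that $L_k$ has a finite partition such that, on each part, $(\sigma_k,a_{k-1},a_k)$ is constant and $p_k$ is the conditional mean of $y$. Suppose also that round $k$ is an objection on $L_k$ for $k\ge2$. Then these data extend to a $\sigma$-calibrated conversation with $\Pr[\ell>K]\ge\Pr[L_K]$ for all $K\ge 1$.*

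*Proof.* Let $L_0$ be the whole space. On $L_{k-1}\setminus L_k$, let $p_k$ be the mean of $y$ given this event and the entire history. Let $a_k$ be the first action whose cell contains $p_k$. If the conversation continues, set $(p_{k+1},a_{k+1})=(p_k,a_k)$, which ends it.

Now each event $\{\ell\ge k\}$ is partitioned into parts on which $(\sigma_k,a_{k-1},a_k,p_k)$ is constant and $p_k$ is the mean of $y$. The tower property gives $\sigma$-calibration. ∎

## 3 Disagreement under the Majority Rule

There are $n\ge3$ treatments, and the label records which treatment does better in each pair. Thus $d=\binom n2$ and $\mathcal Y=[0,1]^d$. We use centered coordinates $z=2y-1$ for labels and $x=2p-1$ for forecasts, with $z_{bc}=-z_{cb}$ and $x_{bc}=-x_{cb}$. So $x_{bc}>0$ means that $b$ is forecast to beat $c$.

The *majority rule* names a *winner* $b\in[n]$ on the cell
$$C_b=\{x_{bc}\ge0\text{ for all }c\ne b\},$$
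and it compares winners by $\varphi_{bc}=x_{bc}$. If there is no winner, it reports the sign pattern of $x$, whose cell is an orthant. Any two of these cells impose opposite signs on some coordinate, and we use that signed coordinate as their comparison. Sign patterns are needed only to define the rule everywhere. In our constructions they occur in at most the last two rounds.

**Theorem 3.1.** *Let $c_0=1/40000$ and $\epsilon<1/64$. Let $\sigma$ be any bucketing such that each $\sigma_k$ takes at most $S$ values on histories in which only winners are named. Then the majority rule has a $\sigma$-calibrated conversation such that, for every $K\ge1$,*
$$\Pr[\ell>K]\ \ge\ 1-KSn\,e^{-c_0n}.$$

In contrast, Bayesians with any common prior have $\mathbb E[\ell]\le2+\binom n2/\epsilon$ (Corollary 5.3). Taking $S,K\le e^{c_0n/3}$ gives the following.

**Corollary 3.2.** *Parties that are calibrated conditional on the last $\lfloor c_0n/(3\log n)\rfloor$ messages, or jointly on any $\lfloor c_0n/3\rfloor$ binary features of the history, can disagree for $2^{\Omega(n)}$ rounds with probability $1-2^{-\Omega(n)}$.*

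We begin with a small example in which the bucketing is trivial.

**Example 3.3.** Rank three treatments uniformly at random, and let $y$ record the ranking. The parties repeat the cycle

$$\text{best},\quad\text{middle},\quad\text{best},\quad\text{worst},\quad\text{middle},$$

starting at a uniformly random position. Let $a_0$ be the entry before the start, and let $p_k=\mathbb E[y\mid a_{k-1},a_k]$.

By symmetry, the position in the cycle is uniform given $(a_{k-1},a_k)$. In three of the five steps the new treatment beats the previous one. In three of the five it beats the remaining one. So every recommendation is a strict winner with margin $1/5$. For $\epsilon<1/5$, this fully calibrated conversation never ends.

A richer bucketing would expose this script, so the proof of Theorem 3.1 builds the conversation in response to the bucketing. The idea is that a bucket that is not exponentially rare carries little information about the label. It therefore leaves the records of some two treatments almost uniformly random. The speaker can divide the bucket in two so that each of these treatments wins on its own part. The following lemma makes this precise. Here $D(P)$ denotes the relative entropy of $P$ from the uniform distribution.

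**Lemma 3.4.** *Let $P$ be a distribution on $\{\pm1\}^d$ with $D(P)\le c_0n$, and let $a\in[n]$. Set $m_a=1/64$, and $m_c=1/(64\sqrt n)$ for $c\ne a$. There are distinct $b,b'\in[n]\setminus\{a\}$ and a function $\pi:\{\pm1\}^d\to[0,1]$ such that*
$$\mathbb E_P[\pi(z)(z_{bc}-m_c)]\ge0\quad(c\ne b),\qquad \mathbb E_P[(1-\pi(z))(z_{b'c}-m_c)]\ge0\quad(c\ne b').$$

*Proof.* Choose $\lfloor(n-1)/2\rfloor\ge n/4$ disjoint pairs in $[n]\setminus\{a\}$. Let $F_i$ be the set of coordinates that involve a member of the $i$th pair, and let $P_{F_i}$ be the marginal of $P$ on them. Each coordinate lies in at most two of the $F_i$, so Shearer's inequality [CGFS86] gives
$$\sum_iD(P_{F_i})\le2D(P).$$
(Add singletons until each coordinate is covered exactly twice. The marginal entropies then sum to at least twice the joint entropy.)

Hence some pair $\{b,b'\}$, with coordinate set $F$, has $D(P_F)\le8c_0=1/5000$. By Pinsker's inequality, $P_F$ is within $0.01$ of uniform in total variation. Subadditivity of entropy and Pinsker's inequality in each coordinate also give
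$$\sum_{e\in F}(\mathbb E_Pz_e)^2\le2D(P_F)\le(0.02)^2.\tag{1}$$

The desired inequalities are affine in $\pi$, which ranges over a compact convex set. By the minimax theorem, it suffices to show that each nonnegative combination of them is satisfied by some $\pi$. Fix nonnegative weights $(t_c)_{c\ne b}$ and $(t'_c)_{c\ne b'}$, normalized so that $\|t\|_2^2+\|t'\|_2^2=1$. Put
$$X=\sum_{c\ne b}t_cz_{bc},\qquad X'=\sum_{c\ne b'}t'_cz_{b'c}.$$
The best $\pi$ gives this combination the value
$$\mathbb E_P\max\Big(X-\sum_{c\ne b}t_cm_c,\ \ X'-\sum_{c\ne b'}t'_cm_c\Big)\ \ge\ \mathbb E_P\max(X,X')-\frac{\sqrt2}{64},\tag{2}$$
since $\|m\|_2\le\sqrt2/64$.

The sums $X$ and $X'$ share only the coordinate $z_{bb'}$, whose coefficient in $X-X'$ is $t_{b'}+t'_b$. Under the uniform distribution, $X-X'$ is therefore a Rademacher sum with variance $s^2\ge1$ and fourth moment at most $3s^4$. By the Paley–Zygmund inequality, $|X-X'|\ge s/2\ge1/2$ with probability at least $3/16$. This event depends only on $F$, so
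$$\mathbb E_P|X-X'|\ge\tfrac12\big(\tfrac3{16}-0.01\big)>0.088 .$$
By (1) and Cauchy–Schwarz, both $\mathbb E_PX$ and $\mathbb E_PX'$ are at least $-0.02$. Thus
$$\mathbb E_P\max(X,X')=\tfrac12\,\mathbb E_P\big[X+X'+|X-X'|\big]>0.024>\frac{\sqrt2}{64},$$
and (2) is positive. ∎

*Proof of Theorem 3.1.* Draw $z$ uniformly from $\{\pm1\}^d$. Let $L_0$ be the whole space, and set $a_0=1$. Suppose that rounds $1,\dots,k-1$ have been defined on $L_{k-1}$ and name only winners there.

Partition $L_{k-1}$ by the value of $(\sigma_k,a_{k-1})$. There are at most $Sn$ parts. Let $L_k$ be the union of the parts of probability at least $e^{-c_0n}$. Then
$$\Pr[L_{k-1}\setminus L_k]\le Sn\,e^{-c_0n}.\tag{3}$$

Let $G$ be one of the retained parts. The law $P$ of $z$ given $G$ has density at most $1/\Pr[G]$ with respect to the uniform distribution, so $D(P)\le c_0n$. Apply Lemma 3.4 with $a=a_{k-1}$. On $G$, use fresh randomness to set $a_k=b$ with probability $\pi(z)$, and $a_k=b'$ otherwise. Set $p_k=\mathbb E[y\mid G,a_k]$.

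By the lemma, $a_k$ is a strict winner under $p_k$, and it beats $a_{k-1}$ by at least $1/64>\epsilon$. The hypotheses of Lemma 2.5 therefore hold, and summing (3) over $k\le K$ completes the proof. ∎

## 4 Agreement Rates for General Decision Rules

We now return to conditioning on the last message alone, and determine what it guarantees for each rule.

**Definition 4.1 (Depth).** Utilities $U^1,\dots,U^h:\mathcal A\times\mathcal Y\to[0,1]$, affine in the label, *represent* a rule if the following holds for all $a\ne b$. At least one of the functions $U^j(b,\cdot)-U^j(a,\cdot)$ is nonzero, and the first such function is nonnegative on $C_b$. We call it the *induced comparison*. The *depth* of the rule is the least such $h$, or $\infty$ if there is none.

In words, away from cell boundaries the rule maximizes $U^1$, breaks ties by $U^2$, and so on. Depth depends only on the cells.

**Theorem 4.2.** *Fix a decision rule of depth $h$.*

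1. *If $h<\infty$ and the comparisons are induced by a representation with $h$ utilities, every DC-calibrated conversation has $\mathbb E[\ell]\le2+(4/\epsilon)^h$.*
2. *If $h<\infty$, then for any choice of comparisons there is a constant $C$ with the following property. For all sufficiently small $\epsilon$, some fully calibrated conversation has $\Pr[\ell>K]\ge(1-C\epsilon^h)^{K-1}$ for all $K\ge1$. In particular, $\mathbb E[\ell]\ge\epsilon^{-h}/C$.*
3. *If $h=\infty$, then for any choice of comparisons and all sufficiently small $\epsilon$, some fully calibrated conversation never ends.*

In particular, the $1/\epsilon$ dependence of [CGGR25] is optimal for every utility maximizing rule, and it extends to no other rule. The three-treatment majority rule has infinite depth, by part 1, because the forecasts in Example 3.3 are interior to their cells.

The constant $C$ depends on the rule. For triage we give explicit bounds, which show an exponential gap at fixed $\epsilon$. The *triage rule* has $\mathcal Y=[0,1]^d$ and actions $1,\dots,d+1$. In centered coordinates, $C_b$ is given by $x_i\le0$ for all $i<b$, together with $x_b\ge0$ if $b\le d$. The comparisons are $\varphi_{ab}=x_a$ for $a<b$.

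**Theorem 4.3.** *Let $\epsilon<1/16$ and $d\ge1$. The triage rule has a fully calibrated conversation with $\Pr[\ell>K]\ge(1-(16\epsilon)^d)^{K-1}$ for all $K\ge 1$, and hence $\mathbb E[\ell]\ge(16\epsilon)^{-d}$. Every DC-calibrated conversation has $\mathbb E[\ell]\le2+(4/\epsilon)^d$, and Bayesians have $\mathbb E[\ell]\le2+d/\epsilon$.*

For a utility $U$, define *relative* $\epsilon$-agreement by the comparisons
$$\varphi_{ba}=\frac{U(b,\cdot)-U(a,\cdot)}{\max_{y\in\mathcal Y}|U(b,y)-U(a,y)|}.$$

**Corollary 4.4.** *For each $\epsilon<1/16$ and $d\geq 1$, there is a utility with $d+1$ actions for which fully calibrated best responders can need $(16\epsilon)^{-d}$ expected rounds to reach relative $\epsilon$-agreement. Bayesians need at most $2+\binom{d+1}2/\epsilon$.*

All of these lower bounds come from nearly stationary patterns of objections.

**Definition 4.5 (Flow).** Let $\lambda\in[0,1)$. A *$\lambda$-flow* is a family of measures $\mu_{ab}\in\mathbb R_{\ge0}^\Omega$ for $a\ne b$, not all zero, with two properties.

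- Each nonzero $\mu_{ab}$, once normalized, has a mean $p_{ab}\in C_b$ with $\varphi_{ba}(p_{ab})>\epsilon$.
- With $\mathrm{in}_a=\sum_b\mu_{ba}$ and $\mathrm{out}_a=\sum_b\mu_{ab}$, we have $\mathrm{in}_a\ge(1-\lambda)\,\mathrm{out}_a$ coordinatewise for every $a$.

**Lemma 4.6.** *If a $\lambda$-flow exists, some fully calibrated conversation has $\Pr[\ell>K]\ge(1-\lambda)^{K-1}$ for all $K\ge1$.*

*Proof.* Scale the flow to total mass one. Draw $(a_0,a_1,y)=(a,b,\omega)$ with probability $\mu_{ab}(\omega)$, and let $L_1$ be the whole space. Given $L_k$, $a_k=a$ and $y=\omega$, enter $L_{k+1}$ with $a_{k+1}=b$ with probability $(1-\lambda)\mu_{ab}(\omega)/\mathrm{in}_a(\omega)$. These probabilities sum to at most one. By induction,
$$\Pr[L_k,\ a_{k-1}=a,\ a_k=b,\ y=\omega]=(1-\lambda)^{k-1}\mu_{ab}(\omega).$$
Set $p_k=p_{a_{k-1}a_k}$ on $L_k$, and apply Lemma 2.5. ∎

### 4.1 The Exponent of a Rule

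If no flow exists, duality produces a single utility that gains from every objection. Such a utility must shrink by a factor of order $\epsilon$ at each level of the rule. We first describe these levels.

Let $\Delta$ be the simplex of distributions on $\Omega$, and let $\widehat C_b\subseteq\Delta$ consist of those whose mean lies in $C_b$. These are polytopes with nonempty, disjoint interiors. For $B\subseteq\mathcal A$, define the polyhedral cone
$$\mathcal K_B=\big\{u\in(\mathbb R^\Omega)^B:\ (u_b-u_a)\cdot q\ge0\text{ for all }a,b\in B\text{ and all vertices }q\text{ of }\widehat C_b\big\}.$$
Write $a\sim_Bb$ if $u_a=u_b$ for every $u\in\mathcal K_B$. A generic element of $\mathcal K_B$ has $u_a\ne u_b$ for all inequivalent pairs, since each such equality defines a proper subspace of the span of $\mathcal K_B$.

Let $\mathcal P_0=\{\mathcal A\}$. Obtain the partition $\mathcal P_{j+1}$ by splitting each block $B\in\mathcal P_j$ into its $\sim_B$ classes.

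**Lemma 4.7.** *For every $B\in\mathcal P_j$, the set $\widehat C_B=\bigcup_{b\in B}\widehat C_b$ is convex. If $\mathcal P_j$ consists of singletons, the rule has depth at most $j$.*

*Proof.* Convexity holds for $j=0$. Suppose that $\widehat C_B$ is convex. Take a generic $u\in\mathcal K_B$, and let $B'$ be the class of $b\in B$. The convex set
$$R=\{q\in\widehat C_B:\ u_b\cdot q\ge u_a\cdot q\text{ for all }a\in B\}$$
contains $\widehat C_{B'}$. At an interior point of $R$, the inequality is strict for every $a\in B\setminus B'$, so the point lies in no such $\widehat C_a$. Taking closures gives $R=\widehat C_{B'}$. This proves the first claim.

For the second, we show that each difference $u_b-u_a$ is an affine function of the label. Suppose first that $\widehat C_a\cap\widehat C_b$ has codimension one in $\Delta$. Both $u_b-u_a$ and the nonzero vector $(\varphi_{ba}(\omega))_{\omega\in\Omega}$ annihilate this intersection, so the first is a multiple of the second. Any two cells of $B$ are joined by a chain of such neighbors: follow a generic segment between their interiors, which stays in $\widehat C_B$ by convexity. So, after subtracting one fixed $u_a$ from all of them, every $u_b$ is affine in the label.

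Do this in each block of $\mathcal P_{i-1}$, set $U^i(b,\cdot)=u_b$, and rescale $U^i$ into $[0,1]$. If $a$ and $b$ are first separated in $\mathcal P_i$, then $U^i$ is the first utility to distinguish them, and it does so with the correct sign. Hence $U^1,\dots,U^j$ represent the rule. ∎

We use Hoffman's bound [Hof52]: for every feasible finite system of linear inequalities there is a constant $H$ such that each point is within $\ell_\infty$ distance $H\nu$ of a solution, where $\nu$ is its largest violation.

*Proof of Theorem 4.2.* **The upper bound.** Put $\tau=\epsilon/4$ and $V=\sum_j\tau^{j-1}U^j$, so that $0\le V\le4/3$. If $a$ and $b$ are first distinguished at level $j$, then
$$V(b,p)-V(a,p)\ge\tau^{j-1}\big(\varphi_{ba}(p)-\epsilon/3\big).$$
Thus $V(a_k,p_k)-V(a_{k-1},p_k)$ is at least $2\tau^h$ at an objection, and at least $-1/3$ in the final round.

By DC-calibration, the expectation of this difference on $\{\ell\ge k\}$ is unchanged when $p_k$ is replaced by $y$. After this replacement, the sum over $2\le k\le K$ telescopes to at most $4/3$. Hence
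$$2\tau^h\sum_{k=2}^K\Pr[\ell>k]\le\frac53 .$$
Since $\mathbb E[\ell]=2+\sum_{k\ge2}\Pr[\ell>k]$, part 1 follows.

**The lower bounds.** For each $b$, choose $q_b\in\Delta$ with full support and with mean in the interior of $C_b$. Let $\kappa>0$ be the least coordinate of any $q_b$. Let $\gamma>0$ be the least value of $\varphi_{ba}$ at the mean of $q_b$, over all $a\ne b$. Put $t=2\epsilon/\gamma$, and take $\epsilon$ small enough that $t\le1/2$. Define
$$D_b=(1-t)\widehat C_b+tq_b .$$
The mean of any $q\in D_b$ lies in $C_b$ and has $\varphi_{ba}\ge2\epsilon$ for all $a\ne b$.

Suppose that no $\lambda$-flow exists. The families $(\mu_{ab})$ of total mass one, with each $\mu_{ab}$ a nonnegative multiple of a point of $D_b$, form a compact convex set. Each of them violates some coordinate of $\mathrm{in}_a\ge(1-\lambda)\mathrm{out}_a$. By the minimax theorem, there are vectors $v_a\in\mathbb R^\Omega_{\ge0}$ such that $\sum_av_a\cdot(\mathrm{in}_a-(1-\lambda)\mathrm{out}_a)<0$ for all of them. Families supported on one pair give
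$$v_b\cdot q<(1-\lambda)\,v_a\cdot q\qquad\text{for all }a\ne b\text{ and }q\in D_b.\tag{4}$$
Normalize so that $\max_a\|v_a\|_\infty=1$, and let $\operatorname{osc}(B)=\max_{a,b\in B}\|v_a-v_b\|_\infty$.

For $a,b\in B$ and $q\in\widehat C_b$, inequality (4) at the point $(1-t)q+tq_b$ gives
$$(v_a-v_b)\cdot q\ge-2t\operatorname{osc}(B).$$
So $(-v_b)_{b\in B}$ violates the constraints of $\mathcal K_B$ by at most $2t\operatorname{osc}(B)$. Let $H$ be a Hoffman constant valid for all of these cones. Then $(-v_b)_{b\in B}$ is within $2Ht\operatorname{osc}(B)$ of an element of $\mathcal K_B$, and that element is constant on each $\sim_B$ class. Every class therefore has oscillation at most $4Ht\operatorname{osc}(B)$. Since $\operatorname{osc}(\mathcal A)\le1$,
$$\operatorname{osc}(B)\le(4Ht)^j\qquad\text{for all }B\in\mathcal P_j.\tag{5}$$

Suppose that $h=\infty$. By Lemma 4.7, some pair $a\ne b$ is never separated. If $4Ht<1$, then (5) forces $v_a=v_b$, contradicting (4). So a $0$-flow exists, and Lemma 4.6 gives part 3.

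Suppose that $h<\infty$. Then some $B\in\mathcal P_{h-1}$ has at least two elements. The segment between two of the points $(q_c)_{c\in B}$ lies in $\widehat C_B$, but in no single cell. It therefore contains a point $q^*\in\widehat C_a\cap\widehat C_b$ for distinct $a,b\in B$. All coordinates of $q^*$ are at least $\kappa$.

Put $q'=(1-t)q^*+tq_b\in D_b$ and $q''=(1-t)q^*+tq_a\in D_a$. By (4),
$$\lambda\,v_a\cdot q'<(v_a-v_b)\cdot q'\qquad\text{and}\qquad0<(v_b-v_a)\cdot q''.$$
Adding these and using (5),
$$\lambda\,v_a\cdot q'<t\,(v_a-v_b)\cdot(q_b-q_a)\le2t(4Ht)^{h-1}.$$
Next, $\|v_a\|_\infty\ge\kappa$. Indeed, either $\|v_a\|_\infty=1$, or $\|v_c\|_\infty=1$ for some $c\ne a$, in which case (4) gives $v_a\cdot q_c>v_c\cdot q_c\ge\kappa$. Hence $v_a\cdot q'\ge\kappa^2$, and
$$\lambda<2t(4Ht)^{h-1}/\kappa^2=:C\epsilon^h ,$$
where $C$ does not depend on $\epsilon$. So a $C\epsilon^h$-flow exists once $C\epsilon^h<1$, and Lemma 4.6 gives part 2. ∎

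### 4.2 Triage

The slow conversation for triage runs like an odometer. The parties go back and forth about the first condition. Each time it is judged improbable, they argue about all of the later conditions again from the beginning.

*Proof of Theorem 4.3.* The comparisons are induced by $U^j(j,y)=y_j$ and $U^j(b,y)=1-y_j$ for $b\ne j$, where $j=1,\dots,d$. The two upper bounds thus follow from the proof of part 1 of Theorem 4.2, which applies to any representation, and from Corollary 5.3.

For the lower bound, let $\eta=2\epsilon$ and $\rho=(1-\eta)/(1+\eta)$. Given $z\in\{\pm1\}^d$, define a recursive procedure that uses fresh randomness in each call.

> **Argue$(j)$.** If $j=d+1$, output $d+1$ and return. Otherwise draw an integer $R\ge0$ with
> $$\Pr[R\ge r]=\rho^r\big(1+(-1)^{r-1}\eta z_j\big)\qquad(r\ge1).$$
> For $r=1,\dots,R$: output $j$ if $r$ is odd, and call Argue$(j+1)$ if $r$ is even.

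These tail probabilities are at most one, nonincreasing and summable. Form the word consisting of the letter $d+1$ followed by the output of Argue$(1)$. For $a\ne b$, let $\mu_{ab}(z)$ be the expected number of times that $a$ is immediately followed by $b$. We claim that $\mu$ is a $\lambda$-flow for $\lambda=(16\epsilon)^d$.

**Means.** An output $b\le d$ is identified by the loop counters $(r_1,\dots,r_b)$ of the active calls, with $r_1,\dots,r_{b-1}$ even and $r_b$ odd. It occurs with probability
$$\rho^{r_1+\dots+r_b}\,(1+\eta z_b)\prod_{i<b}(1-\eta z_i).$$
Given that it occurs, the law of the preceding letter depends only on $z_{b+1},\dots,z_d$. Indeed, if $r_b=1$, that letter is $b-1$, or $d+1$ when $b=1$. If $r_b>1$, it is the last output of a completed call to Argue$(b+1)$, or $b$ if that call output nothing. Summing over the counters,
$$\mu_{ab}(z)=g_{ab}(z_{b+1},\dots,z_d)\,(1+\eta z_b)\prod_{i<b}(1-\eta z_i)$$
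for some $g_{ab}\ge0$.

An output $d+1$ is always preceded by $d$, and all $d$ of its counters are even. Therefore
$$\mathrm{in}_{d+1}(z)=\mu_{d,d+1}(z)=\Big(\frac{\rho^2}{1-\rho^2}\Big)^d\prod_{i\le d}(1-\eta z_i).\tag{6}$$
In all cases, the mean of a nonzero $\mu_{ab}$ satisfies
$$x_i=-\eta\ \text{ for }i<b,\qquad x_b=\eta\ \text{ if }b\le d.\tag{7}$$
It lies in $C_b$ and has $\varphi_{ba}=\eta>\epsilon$.

**Balance.** Apart from the initial letter, the word must enter a letter before it can leave it. So $\mathrm{out}_a\le\mathrm{in}_a$ for $a\le d$, and $\mathrm{out}_{d+1}\le\mathrm{in}_{d+1}+1$. By (6) and $\eta<1/8$,
$$\mathrm{in}_{d+1}(z)\ge\Big(\frac{(1-\eta)^3}{4\eta}\Big)^d\ge(16\epsilon)^{-d}=\frac1\lambda .$$
Hence $(1-\lambda)\mathrm{out}_{d+1}\le(1-\lambda^2)\mathrm{in}_{d+1}\le\mathrm{in}_{d+1}$. Lemma 4.6 completes the proof. ∎

*Proof of Corollary 4.4.* Let $w_b=(\epsilon/2)^b$ for $b\le d$, and let $w_{d+1}=0$. Set $U(b,y)=(1+w_bz_b)/2$ for $b\le d$, and $U(d+1,y)=1/2$. (Appending a constant coordinate to the label makes $U$ linear, as in [CGGR25].) The relative comparisons are
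$$\varphi_{ba}=\frac{w_bx_b-w_ax_a}{w_a+w_b}.$$
At a forecast satisfying (7), this equals $2\epsilon$ for $a<b$. For $a>b$ it is at least $(2\epsilon-\epsilon/2)/(1+\epsilon/2)>\epsilon$. So $b$ is the unique best response, and the same $\mu$ is a $(16\epsilon)^d$-flow for this rule. The Bayesian bound is Corollary 5.3. ∎

## 5 Recovering the Bayesian Bound

In all of our examples, the parties reverse earlier verdicts without being held to account for it. We now give a condition that prevents this.

Let $\Psi$ contain one representative of each comparison $\varphi_{ba}$, $a\neq b$, up to sign, and let $M=|\Psi|$. Always $M\le\binom{|\mathcal A|}2$. For both the majority rule and the triage rule, $M=d$.

For $\psi\in\Psi$, define the *standing verdict* by $s_0^\psi=0$ and
$$s_k^\psi=\begin{cases}+1&\text{if }\psi\ge0\text{ on }C_{a_k},\\-1&\text{if }\psi\le0\text{ on }C_{a_k},\\ s_{k-1}^\psi&\text{otherwise.}\end{cases}$$
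Write $\theta_k^\psi=s_k^\psi-s_{k-1}^\psi$. This is a function of $a_1,\dots,a_k$.

**Definition 5.1 (Crossing Calibration).** A conversation is *$\beta$-crossing-calibrated* through round $K$ if, for all $2\le k\le K$ and $\psi\in\Psi$,
$$\mathbb E\big[\mathbf 1[\ell\ge k]\ \theta_k^\psi\,(\psi(p_k)-\psi(y))\big]\le\beta .$$

**Theorem 5.2.** *For any decision rule, a conversation that is $\beta$-crossing-calibrated through round $K\ge 2$ satisfies*
$$\Pr[\ell>K]\le\frac M{\epsilon(K-1)}+\frac{M\beta}{2\epsilon}.$$
*If it is $0$-crossing-calibrated through every round, then $\mathbb E[\ell]\le2+M/\epsilon$.*

*Proof.* If $\theta_k^\psi\ne0$, then it has the sign that $\psi$ has on $C_{a_k}$. Hence $\theta_k^\psi\psi(p_k)\ge0$ always.

Suppose that round $k$ is an objection, and let $\psi=\pm\varphi_{a_ka_{k-1}}$ be the corresponding element of $\Psi$. The cells of $a_k$ and $a_{k-1}$ lie on opposite sides of $\psi$. So $|\theta_k^\psi|=2$, and $\theta_k^\psi\psi(p_k)>2\epsilon$. Therefore
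$$\begin{aligned}2\epsilon\sum_{k=2}^K\Pr[\ell>k]&\le\sum_{\psi\in\Psi}\mathbb E\Big[\sum_{k=2}^{\min(\ell,K)}\theta_k^\psi\,\psi(p_k)\Big]\\&\le\sum_{\psi\in\Psi}\mathbb E\Big[\big(s^\psi_{\min(\ell,K)}-s_1^\psi\big)\psi(y)\Big]+M(K-1)\beta\\&\le2M+M(K-1)\beta .\end{aligned}$$
Both claims follow. ∎

**Corollary 5.3.** *Two Bayesians with a common prior have $\mathbb E[\ell]\le2+M/\epsilon$ under any decision rule.*

*Proof.* The speaker's forecast is the mean of $y$ given its own features and the conversation so far. This information determines $\mathbf 1[\ell\ge k]\,\theta_k^\psi$. Since $\psi$ is affine, Definition 5.1 holds with $\beta=0$. ∎

It remains to enforce the condition without a prior. We use the following result, which is also quoted in Section 5 of [CGGR25].

**Theorem 5.4 ([NRRX23]).** *Let $\mathcal E$ be a finite family of $\{0,1\}$-valued functions of a context and a forecast. There is an online algorithm whose forecasts $p^t\in\mathcal Y$ satisfy, against any adversary and with probability at least $1-\alpha$,*
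$$\Big\|\sum_{t=1}^TE(c^t,p^t)(p^t-y^t)\Big\|_\infty=O\big(\sqrt T\,\log(d|\mathcal E|T/\alpha)\big)\qquad\text{for all }E\in\mathcal E .$$
*Its running time is polynomial in $d$, $|\mathcal E|$ and $T$, given routines that evaluate the events and optimize linear functions over $\mathcal Y$.*

Fix a tie-breaking rule, so that a party's action is a function of its forecast.

> **Converse-Crossing.** In round 1, use the forecast of an arbitrary base model. For each round $2\le k\le K$ in which the party speaks, run a separate copy of the algorithm of Theorem 5.4. Its context is the conversation so far. Its $4M$ events are
> $$\{\ell\ge k,\ \theta_k^\psi=j\},\qquad\psi\in\Psi,\quad j\in\{-2,-1,1,2\}.$$
> Announce the action for the resulting forecast.

Let $\Lambda$ bound the $\ell_1$ norm of the linear part of each $\psi\in\Psi$. For the majority and triage rules, $\Lambda=2$ and the events can be evaluated in polynomial time.

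**Theorem 5.5.** *Let $\delta,\alpha\in(0,1)$ and $K=1+\lceil2M/(\epsilon\delta)\rceil$. There is a threshold $T_0=\widetilde O\big((\Lambda M/(\epsilon\delta))^2\big)$ with the following property. If both parties run Converse-Crossing for $T\ge T_0$ days, then with probability at least $1-\alpha$ they reach $\epsilon$-agreement within $K$ rounds on a $1-\delta$ fraction of days. Here $\widetilde O$ hides polylogarithmic factors in all parameters.*

*Proof.* Apply Theorem 5.4 to each copy with failure probability $\alpha/K$. For each $\psi$, sum the four event bounds with weights $|j|$. This shows that the conversation on a uniformly random day is $\beta$-crossing-calibrated, with
$$\beta=O\big(\Lambda\log(dMKT/\alpha)/\sqrt T\big).$$
For $T\ge T_0$ we have $\beta\le\epsilon\delta/M$. Each term in Theorem 5.2 is then at most $\delta/2$. ∎

Each party enforces its half of the condition whatever the other does. Further events, such as those for DC-calibration, can be added to the same algorithm.

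**Remark 5.6.** Under the majority rule, as long as only winners have been named, the standing verdicts are determined by the order in which those winners were last named. Bucket by this order, with one more bucket for all other histories. This takes at most $3\cdot n!$ buckets. The proof of Theorem 5.2, stopped at the first message that is not a winner, then bounds the expected number of objections up to that point by $d/\epsilon$. So for conversations among winners, the number of buckets in Theorem 3.1 is optimal up to a factor of $O(\log n)$ in the exponent.

## 6 Discussion and Conclusion

Calibration conditional on the last message matches the Bayesian rate when all objections can be charged to a single utility. Each further level of priority costs another factor of $1/\epsilon$. For the majority rule, no subexponential summary of the history gives polynomially fast agreement. A tractable substitute for Bayesian rationality still exists, by tracking many overlapping features of the conversation.

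Our lower bounds concern what calibration conditions guarantee. They do not say that a particular pair of learning algorithms will be slow. We leave two questions open. Does Theorem 3.1 have an analogue for a rule whose entire action set has polynomial size? And what plays the role of depth for continuous statistics that can be calibrated but do not maximize any expected score?

## References

[Aar05] S. Aaronson. The complexity of agreement. *STOC*, 2005.

[Aum76] R. J. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.

[Bac85] M. Bacharach. Some extensions of a claim of Aumann in an axiomatic model of knowledge. *Journal of Economic Theory* 37, 1985.

[BEHR26] M. Bedaywi, S. Emmons, N. Haghtalab, S. Russell. Computationally efficient collaborative communication via regularity-based coarsening. arXiv:2608.05327.

[Cav83] J. A. K. Cave. Learning to agree. *Economics Letters* 12, 1983.

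[CGFS86] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory A* 43, 1986.

[CGG+25] N. Collina, I. Globus-Harris, S. Goel, V. Gupta, A. Roth, M. Shi. Collaborative prediction: Tractable information aggregation via agreement. arXiv:2504.06075.

[CGGR25] N. Collina, S. Goel, V. Gupta, A. Roth. Tractable agreement protocols. *STOC*, 2025. We refer to the text of arXiv:2411.19791.

[DLS22] A. Di Tillio, E. Lehrer, D. Samet. Monologues, dialogues, and common priors. *Theoretical Economics* 17, 2022.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49, 1952.

[JR16] R. Jaume, G. Rote. Recursively-regular subdivisions and applications. *Journal of Computational Geometry* 7, 2016. arXiv:1310.4372.

[LS09] N. Lambert, Y. Shoham. Eliciting truthful answers to multiple-choice questions. *EC*, 2009.

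[Mén06] L. Ménager. Consensus, communication and knowledge: An extension with Bayesian agents. *Mathematical Social Sciences* 51, 2006.

[NRRX23] G. Noarov, R. Ramalingam, A. Roth, S. Xie. High-dimensional prediction for sequential decision making. arXiv:2310.17651.

[PK90] R. Parikh, P. Krasucki. Communication, consensus, and knowledge. *Journal of Economic Theory* 52, 1990.

[SHG+26] M. Shi, M. Hussing, I. Globus-Harris, N. Collina, A. Roth, S. Goel. Narrowing the collaboration gap, probably. arXiv:2610.19215.

[Stu00] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10, 2000.

[vN45] J. von Neumann. A model of general economic equilibrium. *Review of Economic Studies* 13, 1945.

## A Additional Material from Section 2

The action agreement condition stated in [CGGR25] requires both that round $k$ not be an objection and that
$$U(a_k,p_{k-1})\ge U(a_{k-1},p_{k-1})-\epsilon.\tag{8}$$
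The following examples show that their dimension-independent bounds must be read without (8). Both use $U(a,y)=y_a$.

**Calibrated parties may never satisfy (8).** Let $d=|\mathcal A|=4$. One uniformly random coordinate of $y$ is $0$, and the others are $1$. Put the three good actions in uniformly random order, and let $a_0,a_1,a_2,\dots$ cycle through them.

The forecast $p_k=\mathbb E[y\mid a_{k-1},a_k]$ is $1$ on these two actions and $1/2$ on the others. So the forecasts are exactly calibrated, and $a_k$ is a best response. But $U(a_{k+1},p_k)=1/2$, so (8) fails in every round when $\epsilon<1/2$. The ties are not essential. Over $T$ days, lowering coordinate $a_{k-1}$ of $p_k$ by $1/T$ makes the best response unique, and adds total bias at most $1$.

**Bayesians may need $d/2$ rounds to satisfy (8).** We use chained parities, a device that appears in [SHG+26] for a different purpose. Let $r_1,\dots,r_m$ be independent uniform signs, and let $z_j=r_1\cdots r_j$. The model sees the odd-indexed signs and the human sees the even-indexed signs. There are $d=2m$ actions $(j,s)\in[m]\times\{\pm1\}$, with
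$$y_{(j,s)}=c_j\,\mathbf 1[z_j=s],\qquad0.9<c_1<\dots<c_m\le1 .$$

By induction, the speaker in round $k\le m$ knows $z_1,\dots,z_k$ and regards each later $z_j$ as uniform. It therefore announces $(k,z_k)$. The previous speaker valued this action at no more than $1/2$, and its own at more than $0.9$. So for $\epsilon\le0.4$, condition (8) fails in all of rounds $2,\dots,m$.
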